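# Controlling Epidemics on Networks with Differential Privacy and a Fixed Vaccine Stockpile

Claude

*Autonomous unpublished manuscript*

## Abstract

A health agency holds $k$ doses of vaccine and must publish a list of recipients while keeping the edges of the contact network private. Existing private algorithms for reducing the maximum degree or spectral radius use many more doses than the optimum. We ask what privacy costs when the stockpile cannot be exceeded. The optimal additive error is $\tilde\Theta(k^{2/3}\epsilon^{-1/3})$ for the maximum degree and $\tilde\Theta(\sqrt{k/\epsilon})$ for the spectral radius. The previous lower bound, for the maximum degree, was logarithmic. For the maximum degree we also determine the optimal error, up to logarithmic factors, for every number $b\le k$ of spare doses; it has three regimes. The upper bounds satisfy pure differential privacy, and the lower bounds hold for approximate differential privacy.

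## 1 Introduction

In network models of an epidemic, vaccinating a person removes a node from the contact graph $G$. Two common goals are to reduce the maximum degree $\Delta$ and the spectral radius $\rho$ of the remaining graph [15, 17]. A published vaccination list can reveal contacts, so Nguyen, Srinivasan, Valieva, Vullikanti and Wu [15] studied both goals under edge differential privacy (DP).

Their explicit algorithm comes within $O(\log n/\epsilon')$ of a target degree and uses $O(\log n/\epsilon')$ times the optimal number $\mathrm{OPT}$ of doses, where $\epsilon'=\Theta(\epsilon/\log(e/\delta))$. They also give a lower bound of $\tilde\Omega(\log n)$ on the additive error of algorithms that use $\mathrm{OPT}+O(\log n)$ doses. These bounds leave open whether the extra doses are needed at all.

Early in an outbreak, the supply is often the one constraint that cannot be relaxed. We therefore fix a public stockpile of $k+b$ doses and compare a private list with the best non-private list of $k$ nodes. The best achievable *value* can be released with error $O(1/\epsilon)$. Our question is *how much worse the published list must be, and how much each of the $b$ spare doses helps.* Below, $\tilde\Theta$ hides factors polylogarithmic in $n$.

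**1. Maximum degree.** The optimal additive error is $\tilde\Theta(\mathcal E)$, where

$$
\mathcal E=\begin{cases}
\left(\dfrac{k^2}{\epsilon(b+1)}\right)^{1/3} & \text{if } b+1\le\sqrt{k\epsilon},\\[2mm]
\sqrt{k/\epsilon} & \text{if } \sqrt{k\epsilon}\le b+1\le\sqrt{k/\epsilon},\\[1mm]
\dfrac{k}{\epsilon(b+1)} & \text{if } \sqrt{k/\epsilon}\le b+1\le k+1
\end{cases}
$$

(Theorem 4.1). At $b=0$, the exponential mechanism applied directly guarantees error $O(k\log n/\epsilon)$. We improve the exponent of $k$ to $2/3$ by showing that an optimal list can either give up some doses cheaply or be described very briefly.

**2. Spectral radius.** With no spare doses, or at most $1/\epsilon$ of them, the optimal error is $\tilde\Theta(\sqrt{k/\epsilon})$ (Theorem 5.1). The spectral radius was the more difficult objective in [15], but under a fixed stockpile it has the smaller privacy cost.

**3. Lower bounds.** For constant $\epsilon$ and $\mathrm{OPT}+O(\log n)$ doses, we raise the lower bound of [15] from $\tilde\Omega(\log n)$ to $\Omega(n^{2/3}/\log^{1/3}n)$ (Corollary 4.8). For both objectives, polylogarithmic error requires $k/\mathrm{polylog}(n)$ spare doses.

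Our algorithms take exponential time. At $b=0$, error $k^{1-c}$ is NP-hard to achieve for any constant $c>0$, even without privacy (Proposition D.1). All proofs are in the appendix.

## 2 Related Work

The closest work is [15]. Besides the degree bounds above, it gives two algorithms that reduce upper bounds on $\rho$, with costs in privacy or utility that grow with $\Delta(G)$. We know of no earlier polynomial lower bound for either vaccination problem.

Gupta et al. [9] showed that an explicit private vertex cover must contain almost every node, and introduced implicit solutions. Kamath, Kumar and Manurangsi [11] improve implicit solutions by allowing superpolynomial time. Explicit solutions have been studied for partial set cover [12], maximum coverage [5] and positive linear programs [7]. The errors there count uncovered elements or violated constraints. In our problems, a single badly violated constraint determines the error.

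We use several known ideas. The score in Algorithm 1 is a distance to feasibility, as in inverse sensitivity mechanisms [2]. Describing a solution by a small sample of its nodes goes back to approximation schemes for dense instances [1]. Reconstruction arguments give lower bounds for other private graph problems [8, 10, 19].

Our main lower bound uses the double cover associated with Seidel switching [20] and a theorem of Riordan and Selby [16]. The switchings it needs correspond to the gapped states studied in spin glasses and friendly bisections [4, 14], and we claim no novelty for their abundance. The new step is to turn them into many vaccination lists, none of which can save even one dose.

## 3 Preliminaries

**Definition 3.1.** Two graphs on the same public node set $V$ are neighbors if they differ in one edge. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(G')\in\mathcal O]+\delta$ for all neighbors $G,G'$ and all sets $\mathcal O$ of outputs. It is $\epsilon$-DP if $\delta=0$.

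Throughout, $n=|V|\ge400$ and $0<\epsilon\le1$. The integers $k,b$ satisfy $1\le k<n/2$ and $0\le b\le k$. We write

$$L=\frac{\ln n}{\epsilon},\qquad h=\lfloor1/\epsilon\rfloor,\qquad z_+=\max\{z,0\}.$$

For $S\subseteq V$, let $d_S(v)=|N(v)\setminus S|$. This is defined for *every* node $v$, including those in $S$. Nodes outside $S$ are said to *survive*. Appendix A lists the standard tools we use.

### 3.1 Problem Formulations

For $f\in\{\Delta,\rho\}$, let $f_k(G)=\min_{|S|\le k}f(G-S)$.

**Definition 3.2 (stockpile problems).** A *$(k,b)$-algorithm* always outputs an explicit set $S\subseteq V$ with $|S|\le k+b$. It has *error $\alpha$* for $f$ if, on every graph $G$,

$$\Pr[f(G-S)\le f_k(G)+\alpha]\ge0.99.$$

We write $\mathrm{Err}_f$ for the infimum of the errors of $(\epsilon,\delta)$-DP $(k,b)$-algorithms.

Our lower bounds hold even when the algorithm is told a feasible target.

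**Definition 3.3.** The objective $f$ is *$x$-hard* if there is a number $D$ with the following property. For every $(\epsilon,\delta)$-DP $(k,b)$-algorithm, some graph $G$ has $f_k(G)\le D$ and $\Pr[f(G-S)>D+x]\ge1/34$.

If $f$ is $x$-hard, then $\mathrm{Err}_f\ge x$. All our privacy lower bounds assume

$$k\epsilon\ge C_0\quad\text{and}\quad0\le\delta\le\epsilon/30,\tag{$*$}$$

where $C_0$ is a sufficiently large absolute constant.

## 4 Private MaxDegree with a Fixed Stockpile

**Theorem 4.1.** Under $(*)$, if $n\ge k^3$, then $\Omega(\mathcal E)\le\mathrm{Err}_\Delta\le O(\mathcal E\log^2n)$. The upper bound is attained by an $\epsilon$-DP algorithm and does not need $n\ge k^3$.

### 4.1 Many Spare Doses: Algorithm and Analysis

The first algorithm works for both objectives. For $\theta\ge0$, let $\mathrm{del}_\theta(S)$ be the least number of edges whose deletion from $G-S$ brings $f$ down to at most $\theta$. We charge a list for these edges, and charge a price $\lambda$ for each spare dose it uses.

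> **Algorithm 1.** Pricing the spare doses, for $f\in\{\Delta,\rho\}$
>
> 1. Set $Q\gets4L(k+b+3)$ and $\lambda\gets Q/(b+1)$.
> 2. Set $\theta\gets(f_k(G)+2L+\mathrm{Lap}(2/\epsilon))_+$.
> 3. Define $q(S)=\mathrm{del}_\theta(S)+\lambda(|S|-k)_+$.
> 4. Sample $S$ with $|S|\le k+b+1$, with probability $\propto\exp(-\epsilon q(S)/4)$.
> 5. **Output** $S$ if $|S|\le k+b$, and $\emptyset$ otherwise.

**Utility analysis.** If many of the charged edges meet at one node, then vaccinating that node gives a much more likely list. The charged edges of a typical sample are therefore both few and spread out.

**Theorem 4.2.** Algorithm 1 is $\epsilon$-DP. For both objectives, with probability at least $1-3/n$,

$$f(G-S)\le f_k(G)+O\big(kL/(b+1)\big).$$

For $f=\rho$, on the same event, also $\rho(G-S)\le\rho_k(G)+O(L+\sqrt{kL})$.

### 4.2 Few Spare Doses: Algorithm and Analysis

Informally, a vaccinated node $v$ is *soft* if $d_S(v)$ exceeds the target degree by at most $O(w)$, for a width $w$. Returning $w$ soft nodes to the graph costs $O(w)$ in degree and creates $w$ spare doses. If there are few soft nodes, the list is nearly determined by a sample of $(k/w)^2\ln n$ of its members, so there are few such lists to choose from. Balancing $w$ against $(k/w)^2/\epsilon$ gives the exponent $2/3$.

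Set

$$\Lambda=48L,\qquad w=\left\lceil\max\left\{6\Lambda,\ \sqrt{k\Lambda},\ \Big(\frac{k^2\Lambda\ln n}{b+1}\Big)^{1/3}\right\}\right\rceil,\qquad J=1+\left\lfloor\frac{\ln k}{\ln(w/\Lambda)}\right\rfloor.$$

For $|S|\le k$, let $u(S)=k+b+1-|S|$ and

$$\Psi_\theta(S)=\sum_{v\notin S}(d_S(v)-\theta)_+\;+\;\Lambda\sum_{v\in S}\min\left\{1,\frac{(\theta+4w-d_S(v))_+}{w}\right\}.$$

The first sum charges for excess degree, and the second for soft nodes.

> **Algorithm 2.** Private degree reduction with few spare doses
>
> 1. Set $\hat D\gets\Delta_k(G)+3L+\mathrm{Lap}(3/\epsilon)$.
> 2. For $0\le j<J$, set $\theta_j\gets\hat D+(5j+1)w$.
> 3. Define $q(j,S)=(\Psi_{\theta_j}(S)-w\,u(S))_+$.
> 4. Sample $(j,S)$ with $0\le j<J$ and $|S|\le k$, with probability $\propto\exp(-\epsilon q(j,S)/12)$.
> 5. For each $v\notin S$, compute $d_S(v)+\mathrm{Lap}(6/\epsilon)$.
> 6. **Output** $S$ together with the $k+b-|S|$ nodes of largest noisy value.

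**Utility analysis.** The next two lemmas make the two alternatives precise.

**Lemma 4.3.** If $\hat D\ge\Delta_k(G)$, then some pair $(j,S)$ has $q(j,S)=0$.

**Lemma 4.4.** Let $r=\lceil(k/w)^2\ln n\rceil$. For every $G$ and $\theta$,

$$\sum_{|S|\le k}n^{-\Psi_\theta(S)/\Lambda}\le e\,n^{r+1}.$$

**Theorem 4.5.** Algorithm 2 is $\epsilon$-DP. With probability at least $1-3/n$, it leaves maximum degree at most $\Delta_k(G)+5Jw$. In particular, if $b=0$ and $k\ge\Lambda^2$, its error is $O((k\ln n)^{2/3}\epsilon^{-1/3})$.

### 4.3 Lower Bounds

We build a graph from $m$ pairs of blocks, each block of size about $k/m$. A list must remove an entire block from every pair, or else miss the target by $\Omega(k/\sqrt m)$. This uses up $k$ doses. For $\Omega(m)$ of the pairs, the choices of block can be made freely.

A *monitor* node has $h$ private contacts in one block of each free pair. The optimum removes exactly those blocks. A private algorithm chooses wrongly in a constant fraction of the pairs and has no dose left for the monitor, so it errs by $\Omega(m/\epsilon)$. The two errors balance at $m=(k\epsilon)^{2/3}$. With spare doses we use $\Theta(b+1)$ monitors.

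**Theorem 4.6.** There is an absolute constant $c_1\in(0,1]$ such that, under $(*)$, if $n\ge6k$ and $b+1\le c_1\sqrt{k\epsilon}$, then $\Delta$ is $\Omega\big((k^2/(\epsilon(b+1)))^{1/3}\big)$-hard.

Replacing the blocks by a clique handles the other two regimes.

**Theorem 4.7.** Under $(*)$, if $n\ge k^3$, then $\Delta$ is $\Omega\big(\min\{\sqrt{k/\epsilon},\ k/(\epsilon(b+1))\}\big)$-hard.

Theorem 4.6 also applies to the formulation of [15], in which the target is given and the budget is not.

**Corollary 4.8.** Fix $\epsilon\le1$ and let $\delta\le\epsilon/30$. Suppose an $(\epsilon,\delta)$-DP algorithm, for every $G$ and target $D$, outputs with probability at least $0.99$ a set of at most $\mathrm{OPT}+O(\log n)$ nodes that leaves maximum degree at most $D+\alpha$. Here $\mathrm{OPT}=\min\{|S|:\Delta(G-S)\le D\}$. Then $\alpha=\Omega(n^{2/3}/\log^{1/3}n)$.

## 5 Private SpectralRadius with a Fixed Stockpile

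The upper bound comes from Algorithm 1. For the lower bound, two nodes with $M$ common neighbors replace a pair of blocks. Keeping both gives spectral radius $\sqrt{2M}$, and keeping one gives $\sqrt M$. A single dose thus makes a forced binary choice, and $k$ such choices fit in the stockpile. We give each monitor $M$ leaves as well, so that a subgraph of wrongly kept contacts raises the spectral radius by at least half of its own.

**Theorem 5.1.** Under $(*)$, if $n\ge k^3$ and $b\le k/1000$, then

$$\Omega\left(\sqrt{\frac{k}{\epsilon(1+\epsilon b)}}\right)\le\mathrm{Err}_\rho\le O\left(\min\left\{L+\sqrt{kL},\ \frac{kL}{b+1}\right\}\right).$$

In particular, $\mathrm{Err}_\rho=\tilde\Theta(\sqrt{k/\epsilon})$ for $0\le b\le1/\epsilon$.

## 6 Conclusion

In the worst case, a private vaccination list needs either a substantial reserve of doses or a polynomial loss in quality. We determined this tradeoff for the maximum degree, and its value without a reserve for the spectral radius, both up to logarithmic factors. The spectral bounds do not match for larger reserves. For constant $\epsilon$ and $1\le b\le k/1000$, the optimal error lies between $\Omega(\sqrt{k/b})$ and $O((k/b)\log n)$, and we leave its order open.

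## Appendix A: Background

We use the following facts about privacy [6, 13].

- Adding independent $\mathrm{Lap}(s/\epsilon)$ noise to each coordinate of a vector of $\ell_1$-sensitivity $s$ is $\epsilon$-DP. Also, $\Pr[|\mathrm{Lap}(a)|>at]=e^{-t}$.
- Sampling with probability $\propto\exp(-\epsilon q/(2s))$ is $\epsilon$-DP if $q$ has sensitivity $s$.
- Privacy parameters add under adaptive composition.
- An $(\epsilon,\delta)$-DP algorithm satisfies the DP inequality with parameters $(t\epsilon,te^{t\epsilon}\delta)$ on graphs that differ in at most $t$ edges.

By the last fact, if $\delta\le\epsilon/30$ and $G,G'$ differ in at most $2h$ edges, then

$$\Pr[\mathcal M(G)\in\mathcal O]\le e^2\Pr[\mathcal M(G')\in\mathcal O]+\tfrac12.\tag{1}$$

Both $\Delta$ and $\rho$ are monotone under taking subgraphs and subadditive under unions of edge sets. Hence $\Delta_k$ and $\rho_k$ have sensitivity $1$. Every graph with edge set $F$ satisfies $\rho(F)\le\min\{\Delta(F),\sqrt{2|F|}\}$ [3].

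**Theorem A.1 (Riordan–Selby [16]).** The probability that $G(m,1/2)$ has maximum degree at most $m/2$ is $(\gamma+o(1))^m$, where $\gamma=0.6102\ldots$.

**Lemma A.2 (Sauer–Shelah [18]).** If $\mathcal F\subseteq\{\pm1\}^m$ has more than $\sum_{i\le t}\binom mi$ members, then there is a set $I$ of more than $t$ coordinates on which $\mathcal F$ takes all $2^{|I|}$ sign patterns.

## Appendix B: MaxDegree

### B.1 Many spare doses

**Proof of Theorem 4.2.** Step 2 is $\epsilon/2$-DP. For fixed $\theta$ and $S$, adding an edge cannot decrease $\mathrm{del}_\theta(S)$ and increases it by at most $1$. So Step 4 is also $\epsilon/2$-DP.

With probability at least $1-1/n$ we have $f_k(G)\le\theta\le f_k(G)+4L$. Fix such a $\theta$. The sampling weight of $S$ is $n^{-q(S)/(4L)}$, and an optimal set has weight $1$. There are at most $n^{k+b+2}$ candidates, so $\Pr[q(S)\ge Q]\le1/n$. When $q(S)<Q$, we have $|S|\le k+b$ and $\mathrm{del}_\theta(S)<Q$.

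For each $S$, fix an edge set $F_S$ attaining $\mathrm{del}_\theta(S)$. Call $S$ *improvable* if $|S|\le k+b$ and some node $v_S$ meets at least $3\lambda$ edges of $F_S$. The remaining edges of $F_S$ then form a valid deletion set for $S\cup\{v_S\}$. Since $\lambda\ge4L$,

$$q(S\cup\{v_S\})\le q(S)-3\lambda+\lambda\le q(S)-8L.$$

So $S\cup\{v_S\}$ is a candidate with at least $n^2$ times the weight of $S$. Each candidate arises in this way from at most $n$ sets. The sample is therefore improvable with probability at most $1/n$.

Outside these three failure events, $|F_S|<Q$ and $\Delta(F_S)<3\lambda$. Subadditivity gives

$$f(G-S)\le f_k(G)+4L+f(F_S).$$

Finally, $f(F_S)<3\lambda$, $\rho(F_S)\le\sqrt{2Q}$ and $Q\le20kL$. ∎

### B.2 Few spare doses

**Proof of Lemma 4.3.** Let $S^*$ attain $\Delta_k(G)$. For $0\le j\le J$, let $t_j$ be the number of nodes $v\in S^*$ with $d_{S^*}(v)\le\hat D+5jw$. For $j<J$, obtain $S_j$ by dropping $\min\{t_j,w\}$ of these nodes from $S^*$. For every node $v$,

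$$d_{S^*}(v)\le d_{S_j}(v)\le d_{S^*}(v)+w.$$

Every $v\notin S_j$ has $d_{S^*}(v)\le\hat D+5jw$, and hence $d_{S_j}(v)\le\theta_j$. So the first sum in $\Psi_{\theta_j}(S_j)$ vanishes. A node contributes to the second sum only if $d_{S^*}(v)<\theta_j+4w=\hat D+5(j+1)w$. Therefore

$$\Psi_{\theta_j}(S_j)\le\Lambda t_{j+1},\qquad u(S_j)\ge\min\{t_j,w\}+1.$$

Suppose $q(j,S_j)>0$ for all $j<J$. Then $\Lambda t_{j+1}>w(\min\{t_j,w\}+1)$. Since $\Lambda t_{j+1}\le\Lambda k\le w^2$, this forces $t_j<w$, and so $t_{j+1}>(w/\Lambda)(t_j+1)$. By induction, $t_J>(w/\Lambda)^J>k$, which is impossible. ∎

**Proof of Lemma 4.4.** For $a\in\{0,\dots,k\}$ and $U\in V^r$, define

$$\hat d(v)=|N(v)|-\frac ar\,|\{i:U_i\in N(v)\}|,\qquad T(a,U)=\{v:\hat d(v)>\theta+2w\}.$$

Fix $S$ with $|S|\le k$, and take $a=|S|$. We claim that some $U$ gives $|\hat d(v)-d_S(v)|<w$ for all $v$. If $S$ is empty, any $U$ works. Otherwise, draw the entries of $U$ independently and uniformly from $S$. By Hoeffding's inequality, each $v$ fails with probability at most $2\exp(-2rw^2/k^2)\le2/n^2$. A union bound proves the claim.

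Fix such a $U$, and let $A$ be the symmetric difference of $S$ and $T(a,U)$.

- If $v\in A\setminus S$, then $d_S(v)>\theta+w$, so $v$ contributes at least $w\ge\Lambda$ to $\Psi_\theta(S)$.
- If $v\in A\cap S$, then $d_S(v)<\theta+3w$, so $v$ contributes $\Lambda$.

Hence $|A|\le\Psi_\theta(S)/\Lambda$. For the fixed $G$ and $\theta$, the triple $(a,U,A)$ determines $S$. So

$$\sum_{|S|\le k}n^{-\Psi_\theta(S)/\Lambda}\le(k+1)n^r\sum_{A\subseteq V}n^{-|A|}=(k+1)n^r(1+1/n)^n\le e\,n^{r+1}.\qquad∎$$

**Proof of Theorem 4.5.** For fixed $S$, one edge changes at most two of the values $d_S(v)$, each by at most $1$. Every term of $\Psi_\theta(S)$ is $1$-Lipschitz in $d_S(v)$, because $\Lambda\le w$. So both $q(j,S)$ and the vector $(d_S(v))_v$ have sensitivity at most $2$. Steps 1, 4 and 5 are therefore each $\epsilon/3$-DP.

With probability at least $1-1/n$ we have $\Delta_k(G)\le\hat D\le\Delta_k(G)+6L$. Fix such a $\hat D$. The weight of $(j,S)$ is $n^{-4q(j,S)/\Lambda}$, and the total weight is at least $1$ by Lemma 4.3.

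Let $y=w(b+1)/\Lambda$. The choice of $w$ gives $y\ge6$ and $r\le y+1$. Call $(j,S)$ *bad* if $\Psi_{\theta_j}(S)>2w\,u(S)$. A bad pair has $q(j,S)\ge\Psi_{\theta_j}(S)/2$ and $\Psi_{\theta_j}(S)/\Lambda>2y$. Its weight is thus at most $n^{-2y}\,n^{-\Psi_{\theta_j}(S)/\Lambda}$. By Lemma 4.4 and $J\le n$, the bad pairs have total weight at most

$$J\,e\,n^{r+1-2y}\le e\,n^{3-y}\le1/n.$$

With probability at least $1-1/n$, all noises in Step 5 have magnitude at most $12L$. Assume this holds and that $(j,S)$ is not bad. Let $v$ be a node outside the output. Then $v$ and the nodes added in Step 6 are $u(S)$ nodes outside $S$, each with $d_S$-value at least $d_S(v)-24L$. Hence

$$u(S)\,(d_S(v)-24L-\theta_j)\le\Psi_{\theta_j}(S)\le2w\,u(S).$$

The final degree of $v$ is therefore at most

$$\theta_j+2w+24L\le\Delta_k(G)+(5J-2)w+30L\le\Delta_k(G)+5Jw.$$

If $k\ge\Lambda^2$, then $w/\Lambda\ge\sqrt{k/\Lambda}\ge k^{1/4}$, so $J\le5$. If also $b=0$, then $w=O((k^2\Lambda\ln n)^{1/3})$. ∎

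### B.3 Lower bounds

In each construction, we add isolated nodes to reach $n$ nodes. We begin with a standard reconstruction bound.

**Lemma B.1.** Let $(G_\sigma)_{\sigma\in\{\pm1\}^N}$ be graphs such that flipping one sign changes at most $2h$ edges. Let $\sigma$ be uniform, and let $\hat\sigma$ be a function of the output of an $(\epsilon,\delta)$-DP algorithm on $G_\sigma$, where $\delta\le\epsilon/30$. With probability at least $1/34$, we have $\hat\sigma_i\ne\sigma_i$ for at least $N/34$ indices $i$.

*Proof.* Fix $i$ and all signs other than $\sigma_i$. Let $p_\pm$ be the probability of a wrong guess at $i$ when $\sigma_i=\pm1$. By (1), $1-p_+\le e^2p_-+1/2$ and $1-p_-\le e^2p_++1/2$. Adding these gives

$$\frac{p_++p_-}{2}\ge\frac1{2(1+e^2)}>\frac1{17}.$$

The fraction of wrong guesses lies in $[0,1]$ and has mean at least $1/17$. It is therefore at least $1/34$ with probability at least $1/34$. ∎

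For a graph $H$ on $[m]$ and $\sigma\in\{\pm1\}^m$, the *switching* $H^\sigma$ is obtained by reversing the adjacency of every pair $i,j$ with $\sigma_i\ne\sigma_j$.

**Lemma B.2.** For all large $m$, there are a graph $H$ on $[m]$ and a set $I\subseteq[m]$ with $|I|>m/1000$ such that every sign pattern on $I$ extends to some $\sigma\in\{\pm1\}^m$ with

$$\Delta(H^\sigma)\le m/2-\sqrt m/40.$$

*Proof.* Let $\mathcal A$ be the set of graphs on $[m]$ with maximum degree at most $m/2-\sqrt m/40$. Put $\eta=1/(10\sqrt m)$. Let $P_0$ and $P_1$ be the laws of $G(m,1/2)$ and $G(m,(1-\eta)/2)$.

We can sample from $P_1$ by sampling from $P_0$ and deleting each edge independently with probability $\eta$. Suppose the first graph has maximum degree at most $m/2$. Then each final degree is stochastically dominated by $\lfloor m/2\rfloor-\mathrm{Bin}(\lfloor m/2\rfloor,\eta)$. The binomial has mean $(1-o(1))\sqrt m/20$. By Chernoff and union bounds, the final graph lies in $\mathcal A$ with probability $1-me^{-\Omega(\sqrt m)}$. Theorem A.1 now gives $P_1(\mathcal A)\ge0.61^m$ for large $m$.

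Independence of the edges gives

$$\mathbb E_{P_0}\big[(dP_1/dP_0)^4\big]=(1+6\eta^2+\eta^4)^{\binom m2}\le e^{0.035m}.$$

By Hölder's inequality, $P_1(\mathcal A)^4\le P_0(\mathcal A)^3e^{0.035m}$. Since $0.61^4e^{-0.035}>0.1336>0.51^3$, we get $P_0(\mathcal A)\ge0.51^m$.

If $H\sim P_0$, then $H^\sigma\sim P_0$ for each $\sigma$. So some $H$ has at least $1.02^m$ vectors $\sigma$ with $H^\sigma\in\mathcal A$. Finally,

$$\sum_{i\le m/1000}\binom mi\le(1000e)^{m/1000}<1.02^m,$$

and Lemma A.2 supplies $I$. ∎

**Proof of Theorem 4.6.**

*Parameters.* Here $\mathcal E=(k^2/(\epsilon(b+1)))^{1/3}\ge\sqrt{k/\epsilon}$. Set

$$m=\lfloor(k\epsilon(b+1))^{2/3}\rfloor,\quad B=\lfloor k/m\rfloor,\quad s=68(b+1),\quad D=\lfloor B(m/2-\sqrt m/40)\rfloor.$$

From $b+1\le\sqrt{k\epsilon}$ we get $m\le k\epsilon$ and $m/(b+1)\ge\sqrt{k\epsilon}/2$. Thus $B\ge h$ and $k/2\le mB\le k$. For large $C_0$, Lemma B.2 provides $H$ and $I$, the integer $p=\lfloor|I|/s\rfloor$ is positive, and $s\le D\le k/2$. Put

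$$x=\tfrac14\min\{B\sqrt m/40,\ hp/68\}.$$

We have $B\sqrt m=\Omega(k/\sqrt m)=\Omega(\mathcal E)$ and $hp=\Omega(m/(\epsilon(b+1)))=\Omega(\mathcal E)$, with constants independent of $c_1$. So $x=\Omega(\mathcal E)$. Since $b\le c_1\mathcal E$, we can choose $c_1$ so that $b\le x$.

*Construction.* Choose disjoint sets $I_1,\dots,I_s\subseteq I$ of size $p$. For a sign vector $\sigma$ on their union, $G_\sigma$ has three parts.

- The *core* consists of blocks $V_{i,a}$ of $B$ nodes, for $i\in[m]$ and $a=\pm1$. For $i\ne j$, join $V_{i,a}$ completely to $V_{j,a'}$ if either $a=a'$ and $ij\in E(H)$, or $a\ne a'$ and $ij\notin E(H)$. The core has no other internal edges.
- There are $s$ *monitors* $z_1,\dots,z_s$, all joined to the same $D$ new nodes. For each $i\in I_\ell$, the monitor $z_\ell$ is also joined to the first $h$ nodes of $V_{i,-\sigma_i}$.
- There are $k-mB$ *hubs*, all joined to the same $3k$ new nodes.

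This uses at most $6k$ nodes, and flipping one sign changes $2h$ edges.

Extend $\sigma$ to $[m]$ by Lemma B.2. Remove the hubs and all blocks $V_{i,-\sigma_i}$, which is $k$ nodes in total. The remaining core is a blow-up of $H^\sigma$ and has maximum degree at most $D$. Each monitor has degree $D$, and all other nodes have degree at most $s$. So $\Delta_k(G_\sigma)\le D$.

*No dose can be saved.* Suppose $|S|\le k+b$ and $\Delta(G_\sigma-S)\le D+x$. A surviving hub would have degree at least $k>D+x$, so $S$ contains all hubs. Hence at least $mB-b$ core nodes survive.

Suppose that $v\in V_{i,+1}$ and $v'\in V_{i,-1}$ both survive. Every core node outside these two blocks is adjacent to exactly one of $v,v'$. So

$$mB-b-2B\le d_S(v)+d_S(v')\le mB-B\sqrt m/20+2x.$$

For $m\ge6400$, this gives $2x+b\ge B\sqrt m/40\ge4x$, contradicting $b\le x$. Therefore $S$ contains an entire block of every pair.

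*Reconstruction.* For any output $S$, guess $\hat\sigma_i=+1$ if $V_{i,-1}\subseteq S$, and $\hat\sigma_i=-1$ otherwise. If $\Delta(G_\sigma-S)\le D+x$, then $S$ consists of the hubs, the blocks $V_{i,-\hat\sigma_i}$ for $i\in[m]$, and a set $R$ of at most $b$ other nodes.

Suppose also that at least $sp/34=2(b+1)p$ guesses on $\bigcup_\ell I_\ell$ are wrong. The monitors in $R$ account for at most $bp$ of them. So some surviving monitor $z_\ell$ has at least $p/68$ wrong indices in $I_\ell$. For each such index, $z_\ell$ has $h$ neighbors in $V_{i,\hat\sigma_i}$, and this block meets $S$ only in $R$. Thus

$$d_S(z_\ell)\ge D+hp/68-b\ge D+3x,$$

a contradiction. By Lemma B.1, $\Delta(G_\sigma-S)>D+x$ with probability at least $1/34$ for uniform $\sigma$, and hence for some fixed $\sigma$. ∎

**Proof of Theorem 4.7.**

*Case 1: $b\le k/1000$.* Set

$$x=10^{-6}\min\{\sqrt{kh},\ kh/(b+1)\},\qquad s=\max\{h,\lceil544(b+x)\rceil\},\qquad D=k-1.$$

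Since $h\le k$, we have $x\le10^{-6}k$ and $s\le k$.

Take a clique on $2k$ nodes $v_{i,\pm1}$, for $i\in[k]$, and $s$ monitors, each with $D$ leaves of its own. Assign to index $i$ the $h$ distinct monitors numbered $(i-1)h+1,\dots,ih$ modulo $s$. Each monitor is assigned to at most $2kh/s$ indices. In $G_\sigma$, join $v_{i,-\sigma_i}$ to the monitors assigned to $i$.

This uses $2k+sk\le k^3$ nodes, and flipping a sign changes $2h$ edges. Removing all $v_{i,-\sigma_i}$ shows that $\Delta_k(G_\sigma)\le D$.

Guess $\hat\sigma_i=+1$ if $v_{i,+1}$ survives, and $\hat\sigma_i=-1$ otherwise. By Lemma B.1, it suffices to show that $\Delta(G_\sigma-S)\le D+x$ is impossible when at least $k/34$ guesses are wrong. Assume that both hold. At most $k+x$ clique nodes survive, so $S$ has at most $b+x$ nodes outside the clique.

Let $Z$ count the surviving nodes $v_{i,-\sigma_i}$. Let $A$ and $A'$ count the pairs $\{v_{i,+1},v_{i,-1}\}$ that are contained in $S$ and disjoint from $S$, respectively. Then $k+A-A'\le k+b$ and $A'\le Z$. Every wrong index is counted by $A$ or by $Z$. So $k/34\le2Z+b$, which gives $Z\ge k/136$.

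The number of surviving edges between the clique and the monitors is therefore at least

$$\frac{kh}{136}-(b+x)\frac{2kh}{s}\ge\frac{kh}{272}.$$

Now sum the degrees of the surviving monitors. Each has $D$ leaves, and at most $b+x$ leaves are removed in total. This gives $kh/272\le sx+b+x$. However,

$$sx\le hx+544(b+1+x)x<kh/1000\qquad\text{and}\qquad b+x<2kh/1000,$$

a contradiction.

*Case 2: $b>k/1000$.* It suffices to show that $\Delta$ is $h/2$-hard. Take $D=0$. Run the algorithm on the empty graph; its output has at most $2k\le n/100$ nodes. Independently choose a uniformly random star with $h$ leaves on $V$. By Markov's inequality, the output contains the center or at least half the leaves with probability at most $0.03$.

Fix a star for which this probability is at most $0.03$, and use it as the input. By (1), the same event now has probability at most $0.03e^2+1/2<3/4$. So degree greater than $h/2$ remains with probability at least $1/4$, although $\Delta_k=0$. ∎

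**Proof of Theorem 4.1.** In the first two regimes, $w=O(\mathcal E\log n)$ and $J=O(\log n)$, so Theorem 4.5 gives the upper bound. In the third regime, use Theorem 4.2.

If $b+1\le c_1\sqrt{k\epsilon}$, the lower bound is Theorem 4.6. Otherwise, $\mathcal E\le c_1^{-1/3}\min\{\sqrt{k/\epsilon},\ k/(\epsilon(b+1))\}$, and Theorem 4.7 applies. ∎

**Proof of Corollary 4.8.** Take $k=\lfloor n/6\rfloor$, and let $b=O(\log n)$ be the allowed excess over $\mathrm{OPT}$. For large $n$, Theorem 4.6 applies. Run the algorithm with that theorem's target $D$, and replace any output of more than $k+b$ nodes by $\emptyset$. This is a private $(k,b)$-algorithm.

Whenever $\Delta_k(G)\le D$, we have $\mathrm{OPT}\le k$, so this algorithm leaves degree at most $D+\alpha$ with probability at least $0.99$. Theorem 4.6 now gives the bound on $\alpha$. ∎

## Appendix C: SpectralRadius

**Proof of Theorem 5.1.** The upper bound is Theorem 4.2. For the lower bound, set

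$$M=8kh,\quad s=1+\lfloor272b/h\rfloor,\quad p=\lfloor k/s\rfloor,\quad D=\sqrt M,\quad x=\tfrac13\sqrt{ph/136}.$$

Then $s\le k$, $sp\ge k/2$ and $x=\Omega(\sqrt{k/(\epsilon(1+\epsilon b))})$. We show that $\rho$ is $x$-hard.

*Construction.* Start with the following disjoint subgraphs, called *units*.

- For each $i\in[k]$, take a copy of $K_{2,M}$ whose small side is $\{v_{i,+1},v_{i,-1}\}$.
- Take $s$ groups of $h$ monitors. Each monitor is the center of its own star with $M$ leaves.

Choose disjoint sets $I_1,\dots,I_s\subseteq[k]$ of size $p$. For a sign vector $\sigma$ on their union and each $i\in I_\ell$, join $v_{i,-\sigma_i}$ to all monitors of group $\ell$. Call the result $G_\sigma$.

Flipping one sign changes $2h$ edges. The number of nodes is at most $(k+sh)(M+2)\le30k^2h\le k^3$. Remove $v_{i,-\sigma_i}$ for each $i\in\bigcup_\ell I_\ell$, and $v_{i,-1}$ for every other $i$. This leaves disjoint stars with $M$ leaves, so $\rho_k(G_\sigma)\le D$.

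*No dose can be saved.* Suppose $|S|\le k+b$ and $\rho(G_\sigma-S)\le D+x$. If both $v_{i,+1}$ and $v_{i,-1}$ survived, we would have

$$\rho(G_\sigma-S)\ge\sqrt{2(M-2k)}\ge\sqrt{3M/2}>D+x.$$

So $S$ meets every pair.

*Reconstruction.* For any output $S$, guess $\hat\sigma_i=+1$ if $v_{i,-1}\in S$, and $\hat\sigma_i=-1$ otherwise. Under the supposition above, $S$ consists of the $k$ nodes $v_{i,-\hat\sigma_i}$ and a set $R$ of at most $b$ others. Suppose also that at least $sp/34$ guesses on $\bigcup_\ell I_\ell$ are wrong.

Call a unit *spoiled* if it meets $R$. Call a group spoiled if more than $h/2$ of its stars are spoiled. There are at most $b\le sp/136$ spoiled units and at most $2b/h\le s/136$ spoiled groups. Hence at least $sp/68$ wrong indices have both an unspoiled unit and an unspoiled group. Some group therefore has $y\ge p/68$ such indices and $h'\ge h/2$ unspoiled stars.

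It follows that $G_\sigma-S$ contains a copy of $K_{y,h'}$ with $M$ separate leaves attached to each of its nodes. Let $\phi$ be an eigenvector of $K_{y,h'}$ with eigenvalue $\mu=\sqrt{yh'}$, and let $\xi>0$ solve $\xi=\mu+M/\xi$. Giving the value $\phi(v)/\xi$ to each leaf of $v$ extends $\phi$ to an eigenvector of this subgraph with eigenvalue $\xi$. Thus

$$\rho(G_\sigma-S)\ge\xi=\frac{\mu+\sqrt{\mu^2+4M}}2\ge D+\tfrac12\sqrt{ph/136}>D+x,$$

a contradiction. Lemma B.1 completes the proof. ∎

## Appendix D: Running Time

**Proposition D.1.** Fix $c\in(0,1)$ and $f\in\{\Delta,\rho\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $(k,0)$-algorithm, private or not, has error $k^{1-c}$ for all $k$.

*Proof.* Let $(H,\kappa)$ be a Vertex Cover instance with $\kappa\ge1$. Form $G$ by replacing each node with $B=\lceil(2\kappa+2)^{2/c}\rceil$ independent copies and each edge with a complete bipartite graph. Set $k=B\kappa$, and add isolated nodes as needed. Then $k^{1-c}<B/(\kappa+1)$.

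If $H$ has a vertex cover of size at most $\kappa$, then $f_k(G)=0$. With probability at least $0.99$, the output then satisfies $f(G-S)<B/(\kappa+1)$.

Let $W$ be the set of nodes of $H$ with fewer than $B/(\kappa+1)$ surviving copies. Each uses more than $k/(\kappa+1)$ doses, so $|W|\le\kappa$. An edge of $H$ missed by $W$ would leave a complete bipartite graph with at least $B/(\kappa+1)$ nodes on each side, contradicting the bound on $f(G-S)$. So $W$ is a vertex cover, and this can be checked in polynomial time. ∎
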